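# How Much Noise Does Memory Buy? Sharp Thresholds for Stochastic Subspace Majorization-Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The stochastic subspace Majorization-Minimization algorithm SABRINA of Chouzenoux and Fest is known to converge when the relative level of the gradient noise is below roughly $1/\kappa$, where $\kappa$ is the condition number of the majorant metric. We determine how far this bound can be raised when the search subspace contains the noisy gradient and the last $M-1$ steps, with $M\ge2$. For nonincreasing stepsizes and under a uniform continuity condition on the metric, we compute the exact worst-case threshold over all such subspaces and all dimensions. For large $\kappa$, it has order $\min\{\sqrt{M/\kappa},\kappa^{-1/4}\}$. Memory thus improves robustness by a factor $\sqrt M$, until $M$ reaches $\sqrt\kappa$. Below the threshold, the gradients vanish almost surely, without convexity. Above it, the algorithm can diverge on a convex function. For the usual super-memory gradient subspace, which has no further direction, the threshold is the same up to a factor 20. It is asymptotically the same when $1\ll M\le\sqrt\kappa$ or $M\gg\sqrt\kappa$.

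**Keywords** Stochastic optimization, Majorization-Minimization, subspace acceleration, memory gradient, relative noise, lower bounds.

## 1 Introduction

Our starting point is the problem

$$\underset{x\in\mathbb R^N}{\text{minimize}}\quad F(x),\tag{1}$$

where $F$ is coercive and has a Lipschitz gradient. Only an unbiased estimate of $\nabla F(x)$ is available, with standard deviation at most $C\|\nabla F(x)\|$.

Subspace Majorization-Minimization (MM) methods address (1) by minimizing a quadratic majorant of $F$ along a few directions [2]. The usual directions are the gradient and the most recent steps [4, 13]. An online version for penalized least squares was studied in [3]. Chouzenoux and Fest [1] then introduced the general stochastic scheme SABRINA. For majorant metrics with spectrum in $[\eta,\nu]$ and $\kappa=\nu/\eta$, they proved that $\liminf\|\nabla F(x_k)\|=0$ almost surely if

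$$C<C_{\max}=\tfrac12\big(\sqrt{1+4/\kappa}-1\big)<1/\kappa.\tag{2}$$

A restriction on $C$ arises because the subspace depends on the current noise, which biases the step. We know of no published improvement of (2). In the imaging experiment of [1], it allows only $C\approx8\times10^{-9}$. It is also the same for all the memory sizes compared in that experiment.

This work determines the effect of memory on the admissible noise. We suppose that the subspace contains the noisy gradient and the last $M-1$ steps. We add two conditions to those of [1], both met in its applications: the stepsizes are nonincreasing, and the metric satisfies a uniform continuity condition. Our contributions are:

- almost sure convergence of the gradient to zero, for possibly non-convex $F$, when $C$ is below an explicit threshold $C_M$ which satisfies
$$\frac{\min\{1+\sqrt M,\kappa^{1/4}\}}{\sqrt\kappa-1}\le C_M\le2\,\frac{\min\{1+\sqrt M,\kappa^{1/4}\}}{\sqrt\kappa-1};\tag{3}$$
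- for every $M\ge2$, $\kappa>1$ and $C>C_M$, a divergent convex example whose subspace has one additional direction;
- counterexamples without any additional direction, which match $C_M$ up to a factor 20, and up to $1+o(1)$ when $1\ll M\le\sqrt\kappa$ or $M\gg\sqrt\kappa$.

Section 2 recalls the algorithm. Section 3 gives the assumptions and defines $C_M$. Convergence is proved in Section 4 (Theorem 1), and optimality in Section 5 (Theorem 2). Section 6 treats the super-memory gradient method (Theorem 3), and Section 7 concludes.

## 2 Background and problem formulation

### 2.1 Notations

We use the Euclidean product $\langle\cdot,\cdot\rangle$, its norm $\|\cdot\|$, the spectral norm $|||\cdot|||$ and the Loewner order $\preceq$. We write $\|x\|_A^2=\langle x,Ax\rangle$ and $F^*=\min F$. The Kronecker product is $\otimes$ and the Kronecker symbol is $\delta_{ij}$. Throughout, $M\ge2$ is an integer, $\kappa>1$, and

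$$m=M-1,\qquad c=\sqrt\kappa,\qquad\Delta=\sqrt\kappa-1.$$

### 2.2 SABRINA with memory

A majorant mapping assigns to each $x$ a symmetric positive definite matrix $A(x)$ such that

$$(\forall y\in\mathbb R^N)\quad F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\tfrac12\|y-x\|^2_{A(x)}.\tag{4}$$

Let $x_0$ be deterministic. Set $A_k=A(x_k)$, $v_k=\nabla F(x_k)$ and $g_k=v_k+e_k$, where $e_k$ is the noise. Given a subspace $V_k$ and a stepsize $\gamma_k$, the iteration is

$$x_{k+1}=x_k-\gamma_kd_k,\qquad d_k\in V_k,\qquad g_k-A_kd_k\perp V_k.\tag{5}$$

If the columns of $D_k$ form a basis of $V_k$, then $d_k=D_k(D_k^\top A_kD_k)^{-1}D_k^\top g_k$, as in [1, Eqs. (10)-(11)]. With $d_j=0$ for $j<0$, the super-memory gradient subspace is

$$W_k=\operatorname{span}(g_k,d_{k-1},\dots,d_{k-m}).$$

We call SMG-$M$ the method with $V_k=W_k$. As in [1, Sec. 6.1], redundant columns are discarded. The case $M=2$ is the memory gradient method.

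## 3 Preliminary lemmas

### 3.1 Probabilistic framework

We work with a filtration $(\mathcal F_k)_{k\in\mathbb N}$ such that $e_k$ and $V_k$ are $\mathcal F_{k+1}$-measurable. Thus $x_k$ is $\mathcal F_k$-measurable. We write $\mathbb E_k=\mathbb E[\,\cdot\,|\mathcal F_k]$ and $G_k=\mathbb E\|v_k\|^2$.

### 3.2 Assumptions

**Assumption 1** *$F$ is coercive and differentiable, and $\nabla F$ is $\beta$-Lipschitz.*

**Assumption 2** *The majorant mapping is measurable and satisfies:*

*(i) $\eta I\preceq A(x)\preceq\nu I$ for all $x$, where $\eta>0$ and $\nu/\eta=\kappa$;*

*(ii) $\sup\{|||A(y)-A(x)|||:\|y-x\|\le r\|\nabla F(x)\|\}\to0$ as $r\to0$.*

**Assumption 3** *$V_k\supset W_k$ a.s. for every $k$.*

**Assumption 4** *$\mathbb E_ke_k=0$ and $\mathbb E_k\|e_k\|^2\le C^2\|v_k\|^2$ a.s. for every $k$.*

**Assumption 5** *The deterministic sequence $(\gamma_k)$ is positive and nonincreasing, $\gamma_k\to0$, and $\sum_k\gamma_k=+\infty$.*

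An *instance of level $C$* is a run of (5), in any dimension, that satisfies Assumptions 1-5. For given $M$ and $\kappa$, the *tolerance* is the supremum of the levels $C$ at which every instance satisfies $\nabla F(x_k)\to0$ a.s. Restricting to instances of SMG-$M$ defines the tolerance $C_M^{\rm smg}$.

### 3.3 Discussion on the assumptions

Assumption 2(ii) and the monotonicity of $(\gamma_k)$ do not appear in [1]. We use them to compare consecutive iterations. Assumption 2(ii) holds if $A$ is constant, or if $A$ is uniformly continuous and $\nabla F$ is bounded. Both applications in [1] have a Lipschitz mapping $A$, a bounded gradient and decreasing stepsizes. Assumption 3 allows arbitrary extra directions, which may depend on the current noise.

Dividing $F$, $A$ and $e_k$ by $\eta$ leaves the iterates unchanged. **We therefore take $\eta=1$ and $\nu=\kappa$.** Since $d_k$ is the $A_k$-orthogonal projection of $A_k^{-1}g_k$ onto $V_k$,

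$$\|d_k\|\le\|d_k\|_{A_k}\le\|g_k\|_{A_k^{-1}}\le\|g_k\|,\tag{6}$$

$$A_k^{-1}g_k\in V_k\ \Longrightarrow\ d_k=A_k^{-1}g_k.\tag{7}$$

### 3.4 Properties of the threshold

For $\lambda>0$ and $\omega\ge0$, define

$$t=\big(\sqrt\lambda+\sqrt{m\omega}\big)^2,\qquad q_a=\frac{(a+\lambda+\omega)^2}{4a\lambda},\qquad q=\max\{q_1,q_\kappa\}.$$

The threshold $C_M>0$ and its limit $C_\infty$ are given by

$$C_M^2=\sup_{\lambda>0,\ \omega\ge0}\Psi(\lambda,\omega),\qquad\Psi=\frac{1-\Delta^2/(4t)}{q-1},\qquad C_\infty=\frac{2\kappa^{1/4}}{\sqrt\kappa-1}.\tag{8}$$

**Lemma 1** *One has $q>1$. The supremum in (8) is attained, and every maximizer satisfies $\omega>0$ and $t>\Delta^2/4$. With $b=1+\sqrt M$,*

$$\frac{\min\{b,\sqrt c\}}\Delta\le C_M\le\min\Big\{\frac{bc}{\Delta^2},C_\infty\Big\},\qquad C_M\ge\Big(1-\frac{c+1}{2\sqrt{cm}}\Big)C_\infty.\tag{9}$$

*In particular, (3) holds, and $C_M\sim(1+\sqrt M)/\sqrt\kappa$ as $\kappa\to\infty$ with $M$ fixed.*

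*Proof* Write $\lambda=\Lambda\cos^2\phi$ and $\omega=\Lambda\sin^2\phi$, with $\phi\in[0,\pi/2)$. Put $D=\Delta^2/(4c)=C_\infty^{-2}$. For fixed $\phi$, the function $q$ equals $q_\kappa$ and decreases when $\Lambda\le c$. It equals $q_1$ and increases when $\Lambda\ge c$. Hence $q\ge(1+D)/\cos^2\phi>1$, and $C_M\le C_\infty$.

The function $\Psi$ is positive for large $\lambda$. Moreover, $\Psi\le1/(q_1-1)\to0$ as $\lambda\to0$ or $\Lambda\to\infty$. So a maximizer exists, and it has $t>\Delta^2/4$. It also has $\Lambda\ge c$, since $t$ increases with $\Lambda$. It cannot have $\omega=0$, because $t$ then grows like $\sqrt\omega$ while $q$ changes by $O(\omega)$.

Next,

$$2\sqrt{\lambda t}=\Lambda\big(1+\cos2\phi+\sqrt m\sin2\phi\big)\le b\Lambda,$$

with equality when $\cos2\phi=1/\sqrt M$. Combine this with $1-\Delta^2/(4t)\le t/\Delta^2$ and $q-1\ge(\Lambda-1)^2/(4\lambda)$. At a maximizer we get

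$$C_M\le\frac{b\Lambda}{\Delta(\Lambda-1)}\le\frac{bc}{\Delta^2}.$$

For the first lower bound, suppose that $b^2\le c$. Take $\cos2\phi=1/\sqrt M$ and $\Lambda=\Delta^2/(b\sqrt M)$, so that $t=\Delta^2/2$. Since $b\sqrt M=b^2-b\le c-2\le\Delta^2/c$, we have $\Lambda\ge c\ge\sqrt M$. Therefore

$$q-1=\frac{\sqrt M}{2b}\Big(\Lambda+\frac1\Lambda-\frac2{\sqrt M}\Big)\le\frac{\Delta^2}{2b^2},$$

and $\Psi\ge b^2/\Delta^2$. This computation is valid for real $M\ge1$, and $\Psi$ is nondecreasing in $M$. If $4\le c<b^2$, we apply it with $(\sqrt c-1)^2$ in place of $M$. If $c<4$, we use $\Psi(c,0)=(4c-\Delta^2)/\Delta^2\ge c/\Delta^2$.

For the last bound, let $\varepsilon=\sqrt{(1+D)/m}=(c+1)/(2\sqrt{cm})$. We may suppose that $\varepsilon<1$. Take $\Lambda=c$ and $\sin^2\phi=\varepsilon D/(1+D)$. Then $t\ge m\omega=cD/\varepsilon$, so that

$$\frac{\Delta^2}{4t}\le\varepsilon,\qquad q-1=\frac{D(1+D+\varepsilon)}{1+D-\varepsilon D}\le\frac D{1-\varepsilon}.$$

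Thus $\Psi\ge(1-\varepsilon)^2/D$. □

### 3.5 Slow variation along the iterates

Let $R_k=A_k^{1/2}$. Here and in Section 4, the symbols $O$ and $o$ refer to $k\to\infty$.

**Lemma 2** *Under Assumptions 1-5, the vectors $x_k,v_k,e_k,d_k$ are square-integrable, $F(x_k)$ is integrable, and $\mathbb E\|d_k\|^2\le(1+C^2)G_k$. For each fixed $j\ge1$,*

$$\mathbb E\|v_{k+j}-v_k\|^2=o(G_k),\qquad\mathbb E\big[|||R_{k+j}-R_k|||^2\,\|v_{k+j}\|^2\big]=o(G_k).\tag{10}$$

*In particular, $G_{k+j}=(1+o(1))G_k$.*

*Proof* By (6), $\mathbb E_k\|d_k\|^2\le(1+C^2)\|v_k\|^2$. Also, $\|v_{k+1}\|\le\|v_k\|+\beta\gamma_k\|d_k\|$. The integrability claims follow by induction, since $F$ grows at most quadratically. The tower property gives a constant $K_j$ such that

$$\mathbb E_k\|x_{k+j}-x_k\|^2\le K_j\gamma_k^2\|v_k\|^2.$$

This proves the first estimate in (10).

By Markov's inequality, the event $\|x_{k+j}-x_k\|>\sqrt{\gamma_k}\|v_k\|$ has conditional probability at most $K_j\gamma_k$. Outside this event, $|||R_{k+j}-R_k|||\le\varepsilon_k$ for a deterministic sequence $\varepsilon_k\to0$. This follows from Assumption 2(ii) and the uniform continuity of the square root on $\{I\preceq A\preceq\kappa I\}$. Hence

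$$\mathbb E\big[|||R_{k+j}-R_k|||^2\,\|v_k\|^2\big]\le(\varepsilon_k^2+\kappa K_j\gamma_k)G_k.$$

The first estimate allows us to replace $v_k$ by $v_{k+j}$. □

## 4 Asymptotical analysis below the threshold

### 4.1 Descent over a window of iterations

Let $\pi_k=\mathbb E\langle v_k,d_k\rangle$. The analysis in [1] bounds this quantity one iteration at a time. We bound it up to a telescoping term, which lets us use the orthogonality of the residual to past steps.

**Proposition 1** *Under Assumptions 1-5 with $C<C_M$, there exist $\delta>0$, depending only on $(M,\kappa,C)$, and a real sequence $U_k=O(G_k)$ such that, for all large $k$,*

$$\pi_k\ge2\delta G_k+U_{k+1}-U_k.\tag{11}$$

*Proof* Let $(\lambda,\omega)$ be a maximizer in (8). Then

$$\theta:=1-\frac{\Delta^2}{4t}-(q-1)C^2>0.$$

For real sequences, write $a_k\simeq a_k'$ if $a_k-a_k'=U_{k+1}-U_k+o(G_k)$ for some $U_k=O(G_k)$. By Lemma 2, any sequence $a_k=O(G_k)$ satisfies $a_{k-j}\simeq a_k$ for fixed $j$.

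Put $p_k=\mathbb E_kd_k$ and $f_k=d_k-p_k$. Define

$$H_k=\mathbb E\langle v_k,A_kd_k\rangle,\qquad S_k=\mathbb E\langle e_k,f_k\rangle,\qquad T_k=\mathbb E\|f_k\|_{A_k}^2.$$

These sequences and $\pi_k$ are $O(G_k)$. Testing the orthogonality in (5) against $g_k$ and against $d_k$ gives

$$H_k=G_k+\mathbb E\|e_k\|^2-\mathbb E\langle e_k,A_kf_k\rangle,\tag{12}$$

$$\mathbb E\|R_kd_k\|^2=\pi_k+S_k,\qquad\mathbb E\|R_kp_k\|^2=\pi_k+S_k-T_k.\tag{13}$$

Now let $i<j\le i+m$. The vector $d_i$ is $\mathcal F_j$-measurable and belongs to $V_j$. Testing against it and conditioning gives $\langle d_i,A_jp_j\rangle=\langle d_i,v_j\rangle$. Consequently,

$$\begin{aligned}\mathbb E\langle R_id_i,R_jd_j\rangle&=\mathbb E\langle R_id_i,R_jp_j\rangle\\&=\mathbb E\langle d_i,v_j\rangle+\mathbb E\langle(R_i-R_j)d_i,R_jp_j\rangle=\pi_i+o(G_i).\end{aligned}\tag{14}$$

The last equality uses the Cauchy-Schwarz inequality, (10), and $\|p_j\|^2\le(1+C^2)\|v_j\|^2$.

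For $k\ge m$, consider the weighted sum

$$z_k=\sqrt\lambda\,R_kp_k+\sqrt{\omega/m}\sum_{j=1}^mR_{k-j}d_{k-j}.$$

Its weights add up to $\sqrt t$. Expanding the square with (13) and (14) gives

$$\mathbb E\|z_k\|^2\simeq t\pi_k+(\lambda+\omega)S_k-\lambda T_k.\tag{15}$$

Let $\zeta_k=(R_k-cR_k^{-1})v_k$. Since $|r-c/r|\le\Delta$ on $[1,c]$, we have $\|\zeta_k\|\le\Delta\|v_k\|$. Moreover, $|||R_k^{-1}-R_i^{-1}|||\le|||R_k-R_i|||$, so (10) gives $\mathbb E\|\zeta_k-\zeta_{k-j}\|^2=o(G_k)$ for $j\le m$. Finally,

$$\mathbb E\langle\zeta_i,R_id_i\rangle=\mathbb E\langle\zeta_i,R_ip_i\rangle=H_i-c\pi_i.$$

It follows that

$$\mathbb E\langle\zeta_k,z_k\rangle\simeq\sqrt t\,(H_k-c\pi_k).\tag{16}$$

Combining (12), (15) and (16), we obtain

$$\begin{aligned}\mathbb E\Big\|z_k-\frac{\zeta_k}{2\sqrt t}\Big\|^2\simeq{}&(t+c)\pi_k-G_k-\mathbb E\|e_k\|^2+\frac{\mathbb E\|\zeta_k\|^2}{4t}\\&+\mathbb E\Big[\big\langle(A_k+(\lambda+\omega)I)e_k,f_k\big\rangle-\lambda\|f_k\|_{A_k}^2\Big].\end{aligned}\tag{17}$$

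Maximizing over $f_k$ bounds the last bracket by

$$\frac1{4\lambda}\big\|(A_k+(\lambda+\omega)I)e_k\big\|^2_{A_k^{-1}}\le q\|e_k\|^2,$$

because $a\mapsto q_a$ is convex on $[1,\kappa]$. The right side of (17) is therefore at most $(t+c)\pi_k-\theta G_k$. The left side is nonnegative. Absorbing the term $o(G_k)$ gives (11) with $\delta=\theta/(4(t+c))$. □

### 4.2 General convergence theorem

**Theorem 1** *Under Assumptions 1-5 with $C<C_M$, the sequence $(F(x_k))$ converges a.s. to a finite limit. Moreover,*

$$\sum_k\gamma_k\,\mathbb E\|\nabla F(x_k)\|^2<+\infty,\qquad\nabla F(x_k)\to0\quad\text{a.s. and in }L^2.$$

*If $F$ is also $\alpha$-strongly convex, then, with $\delta$ as in Proposition 1,*

$$\mathbb E[F(x_k)-F^*]=O\Big(\exp\Big(-\alpha\delta\sum_{i<k}\gamma_i\Big)\Big).$$

*Proof* Set $E_k=\mathbb E[F(x_k)-F^*]$ and $\Phi_k=E_k+\gamma_kU_k$. The descent lemma gives $G_k\le2\beta E_k$. Hence $E_k/2\le\Phi_k\le2E_k$ for large $k$, and $U_{k+1}=O(\Phi_k)$.

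By (4), $E_{k+1}\le E_k-\gamma_k\pi_k+O(\gamma_k^2G_k)$. Using (11), for some constant $K$ and all large $k$,

$$\begin{aligned}\Phi_{k+1}&\le\Phi_k-(\gamma_k-\gamma_{k+1})U_{k+1}-\delta\gamma_kG_k\\&\le\big(1+K(\gamma_k-\gamma_{k+1})\big)\Phi_k-\delta\gamma_kG_k.\end{aligned}\tag{18}$$

The numbers $\gamma_k-\gamma_{k+1}$ are nonnegative and summable. Thus $(\Phi_k)$ is bounded and $\sum_k\gamma_kG_k<+\infty$.

By Assumption 1 and Lemma 2, the increments of $F(x_k)$ and of $\|v_k\|^2$ have $L^1$ norm $O(\gamma_kG_k)$. Both sequences therefore converge a.s. and in $L^1$. The limit of $\|v_k\|^2$ is zero, because $\sum_k\gamma_k=+\infty$ forces $\liminf G_k=0$.

In the strongly convex case, $G_k\ge2\alpha E_k\ge\alpha\Phi_k$ for large $k$. Then (18) gives

$$\Phi_{k+1}\le\exp\big(K(\gamma_k-\gamma_{k+1})-\alpha\delta\gamma_k\big)\Phi_k,$$

and the rate follows. □

### 4.3 Link to existing works

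The closest result is [1, Th. 1]. Under our additional conditions, Theorem 1 replaces (2) by $C<C_M$, and the lower limit by a limit. In the imaging problem of [1], where $\kappa\approx1.25\times10^8$, the guaranteed level rises from $8\times10^{-9}$ to $C_2\approx2.2\times10^{-4}$. With long memory it approaches $C_\infty\approx1.9\times10^{-2}$. The later work [7] addresses a different question, namely convergence of the iterates once a descent condition is available.

Failures caused by stepsizes correlated with the noise are known for other methods [6, 15]. Momentum with suitably prescribed coefficients tolerates every relative noise level on convex problems [8]. The obstruction studied here comes from computing the coefficients from the noisy gradient. Subspace minimization of $F$ itself with inexact gradients is studied in [11]. Without noise, [10] shows that a window of length of order $\sqrt\kappa$ is the scale at which window methods accelerate, with $\kappa$ the condition number of $F$.

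The idea of combining orthogonality relations with multipliers, and then reading a worst case from the optimal multipliers, comes from performance estimation [5, 9]. The bound on $\zeta_k$ is a form of the Shisha-Mond inequality [14]. Lemma 4 below is a pathwise form of the linear prediction equations [12].

## 5 Optimality of the threshold

### 5.1 Two technical lemmas

We first reduce the search for counterexamples to the case of a constant gradient. A *frozen process of level $C$* consists of a constant matrix $I\preceq A\preceq\kappa I$, a vector $v\ne0$, and $\mathcal F_{k+1}$-measurable triples $(g_k,V_k,d_k)$ such that:

- $\|g_k\|$ is bounded by a deterministic constant;
- $\mathbb E_kg_k=v$ and $\mathbb E_k\|g_k-v\|^2\le C^2\|v\|^2$;
- $V_k\supset W_k$, $d_k\in V_k$ and $g_k-Ad_k\perp V_k$.

**Lemma 3** *Suppose that a frozen process of level $C$ satisfies, for some constant $\chi>0$,*

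$$\limsup_{n\to\infty}\frac1n\sum_{k<n}\mathbb E_k\langle v,d_k\rangle\le-\chi\quad\text{a.s.}\tag{19}$$

*For any stepsizes satisfying Assumption 5 and any $P<1$, there is an instance of level $C$, with convex $F$ and constant metric $A$, such that*

$$F(x_k)\to+\infty\quad\text{and}\quad\nabla F(x_k)=v\ \text{ for all }k$$

*with probability at least $P$. One can take $P=1$ if $\langle v,d_k\rangle\le-\chi$ a.s. for all $k$. If $V_k=W_k$ in the frozen process, the instance is one of SMG-$M$.*

*Proof* By (6), $\|d_k\|\le L$ for a constant $L$. By the strong law for bounded martingale differences, (19) also holds without $\mathbb E_k$. Hence

$$T=\sup_{n\ge0}\sum_{k<n}\big(\langle v,d_k\rangle+\chi/2\big)$$

is a.s. finite. Since $(\gamma_k)$ is nonincreasing, summation by parts gives $\sum_{k<n}\gamma_k(\langle v,d_k\rangle+\chi/2)\le\gamma_0T$.

For $r>0$, put $X_n=rv-\sum_{k<n}\gamma_kd_k$ and $\Gamma_n=\sum_{k<n}\gamma_k$. On the event $\mathcal E=\{\gamma_0T\le r\|v\|^2/2\}$,

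$$\langle v,X_n\rangle\ge\tfrac12\big(r\|v\|^2+\chi\Gamma_n\big),\qquad\|X_n\|\le r\|v\|+L\Gamma_n.$$

On $\mathcal E$, every $X_n$ thus lies in the cone

$$\mathcal K=\{X:\langle v,X\rangle\ge\varrho\|X\|\},\qquad\varrho=\tfrac12\min\{\|v\|,\chi/L\}.$$

Choose $r$ so that $\mathbb P(\mathcal E)\ge P$. If $\langle v,d_k\rangle\le-\chi$ for all $k$, then $T=0$ and $\mathbb P(\mathcal E)=1$.

Let $F$ be the Moreau envelope

$$F(x)=\min_y\Big\{\max\{\langle v,y\rangle,\varrho\|y\|\}+\tfrac12\|x-y\|^2\Big\}.$$

It is convex and coercive, and its gradient is 1-Lipschitz. Thus $A$ satisfies (4). At each $X\in\mathcal K$, the vector $v$ is a subgradient of the inner maximum. Hence $\nabla F(X+v)=v$ and $F(X+v)=\langle v,X\rangle+\|v\|^2/2$.

Start from $x_0=X_0+v$. Use the noise and subspaces of the frozen process until $X_k$ first leaves $\mathcal K$. From that stopping time on, use $e_k=0$ and $V_k=W_k$. This defines an instance of level $C$. On $\mathcal E$, it satisfies $x_k=X_k+v$ for all $k$. □

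**Lemma 4** *Let $n\ge1$, and let $S,\mu,\rho,\sigma>0$ satisfy*

$$\rho(S-n\mu)=\mu,\qquad\sigma^2=(1-\rho)S.\tag{20}$$

*There are deterministic vectors $y_{-n},\dots,y_{-1}\in\mathbb R^{n+1}$ and random unit vectors $(\xi_i)_{i\ge0}$, each centered conditionally on the previous ones, such that the vectors*

$$y_i=\sigma\xi_i-\rho\sum_{j=1}^ny_{i-j}\qquad(i\ge0)$$

*satisfy, for $0\le j\le n$,*

$$\langle y_{i-j},\xi_i\rangle=\sigma\delta_{j0},\qquad\langle y_{i-j},y_i\rangle=S\delta_{j0}-\mu.\tag{21}$$

*Proof* Since $S>n\mu$, the $n\times n$ matrix $(S\delta_{jl}-\mu)$ is positive definite. Choose $y_{-n},\dots,y_{-1}$ with this Gram matrix.

Suppose that $y_{i-n},\dots,y_{i-1}$ have this Gram matrix. Exactly two unit vectors are orthogonal to them. Choose $\xi_i$ among these with a fair coin. Then $\langle y_{i-j},y_i\rangle=-\rho(S-n\mu)=-\mu$ for $1\le j\le n$, and $\|y_i\|^2=\sigma^2+n\rho\mu=S-\mu$. This proves (21) and continues the induction. □

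### 5.2 Divergence above the threshold

**Theorem 2** *Let $M\ge2$, $\kappa>1$ and $C>C_M$. For any stepsizes satisfying Assumption 5, there is an instance of level $C$ in dimension $2M+2$ for which, almost surely, $F(x_k)\to+\infty$ and $\nabla F(x_k)$ is a nonzero constant. The function $F$ is convex, the metric is constant, and $V_k$ is spanned by $W_k$ and one more vector.*

*Together with Theorem 1, this shows that the tolerance is exactly $C_M$.*

*Proof* **Step 1: optimality conditions.** A maximizer $(\lambda,\omega)$ of (8) minimizes

$$\frac{\Delta^2}{4t}+C_M^2\big(\max\{q_1,q_\kappa\}-1\big),$$

and the minimum is 1. By Lemma 1, this point is interior. Fermat's rule for a maximum of smooth functions gives weights $\vartheta_1,\vartheta_\kappa\ge0$ with sum 1, supported where $q_a=q$, such that $\Delta^2/(4t)+C_M^2\sum_a\vartheta_aq_a$ is stationary at $(\lambda,\omega)$.

Let $A_\circ=\operatorname{Diag}(1,\kappa)$, and index the coordinates of $\mathbb R^2$ by $a\in\{1,\kappa\}$. Define $e,f\in\mathbb R^2$ by

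$$e_a=C_M\sqrt{\vartheta_a},\qquad f_a=\frac{a+\lambda+\omega}{2a\lambda}\,e_a,$$

and put

$$S=\langle e,f\rangle,\qquad\sigma=\|f\|_{A_\circ},\qquad\mu=\frac{\Delta^2}{4t^2}.$$

We have $e_a^2\,\partial_\omega q_a=e_af_a$ and $e_a^2\,\partial_\lambda q_a=e_af_a-af_a^2$. Stationarity therefore reads

$$S=\mu\sqrt{mt/\omega},\qquad S-\sigma^2=\mu\sqrt{t/\lambda}.\tag{22}$$

It follows that $1/(S-\sigma^2)+m/S=1/\mu$. This is (20), with $n=m$ and $\rho=1-\sigma^2/S$.

Also, $e_a^2q_a=(a+\lambda+\omega)e_af_a-\lambda af_a^2$. Summing over $a$ and using (22),

$$C_M^2q=\langle e,A_\circ f\rangle+\lambda(S-\sigma^2)+\omega S=\langle e,A_\circ f\rangle+t\mu.$$

Since the minimum is 1, $\|e\|=C_M$ and $\Delta^2/(4t)=t\mu$, we get

$$\langle e,A_\circ f\rangle-\|e\|^2=1-2t\mu.\tag{23}$$

**Step 2: the mean step.** For $v,p\in\mathbb R^2$, let

$$\Theta(v,p)=\big(\langle v,p\rangle,\ \|p\|_{A_\circ}^2,\ \|v\|^2-\langle v,A_\circ p\rangle\big).$$

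Direct substitution gives $\Theta(\bar v,\bar p)=(0,\mu,1-2t\mu)$ at

$$\bar v=\frac{(1,\sqrt c)}{\sqrt{1+c}},\qquad\bar p=\frac\Delta{2t}\,\frac{(-1,1/\sqrt c)}{\sqrt{1+c}}.$$

The gradients of the three components at this point are

$$(\bar p,\bar v),\qquad(0,2A_\circ\bar p),\qquad(2\bar v-A_\circ\bar p,-A_\circ\bar v).$$

The first two are independent and orthogonal to $(\bar v,0)$. The product of the third with $(\bar v,0)$ is $2-\Delta^2/(2t)$, which is positive by Lemma 1. So $\Theta$ is a submersion at $(\bar v,\bar p)$.

Since $\|\bar v\|=1$ and $C>C_M$, for small $\chi>0$ there is a pair $(v,p)$ with

$$\Theta(v,p)=(-\chi,\ \mu-\chi,\ 1-2t\mu),\qquad\|e\|\le C\|v\|.\tag{24}$$

**Step 3: the process.** Take $(\xi_k,y_k)$ in $\mathbb R^M$ from Lemma 4. On $\mathbb R^2\oplus(\mathbb R^2\otimes\mathbb R^M)$, set

$$A=A_\circ\oplus(A_\circ\otimes I_M),\qquad g_k=(v,\ e\otimes\xi_k),\qquad d_k=(p,\ \sigma^{-1}f\otimes y_k)$$

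for $k\ge0$. The vector $g_k$ has conditional mean $(v,0)$, and its noise has norm $\|e\|\le C\|v\|$. By (21) and (24), for $0\le j\le\min\{m,k\}$,

$$\langle d_{k-j},g_k\rangle=-\chi+S\delta_{j0}=\langle d_{k-j},Ad_k\rangle.$$

By (21), (23) and (24),

$$\langle g_k,Ad_k\rangle=\langle v,A_\circ p\rangle+\langle e,A_\circ f\rangle=\|v\|^2+\|e\|^2=\|g_k\|^2.$$

Thus $g_k-Ad_k$ is orthogonal to $V_k=W_k+\mathbb Rd_k$. We have built a frozen process of level $C$ with $\langle(v,0),d_k\rangle=-\chi$ for all $k$. Lemma 3 applies with $P=1$. □

## 6 Application to the super-memory gradient method

The example of Theorem 2 uses one direction outside $W_k$. We now show that the same growth law holds when only the noise is adversarial.

**Theorem 3** *Let $M\ge2$, and let the stepsizes satisfy Assumption 5.*

*(i) For every $\kappa>1$, SMG-$M$ has an instance of level $C_\infty$ in which $\inf_k\|\nabla F(x_k)\|\ge1$ with positive probability. The function $F$ is a strongly convex quadratic on $\mathbb R^3$, and the metric is its Hessian.*

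*(ii) For $\kappa>116$, SMG-$M$ has divergent instances of level $20\sqrt{(M-1)/\kappa}$ in $\mathbb R^3$.*

*(iii) For every $\varepsilon\in(0,1/2]$, there is $K_\varepsilon$ such that, whenever $M,\kappa\ge K_\varepsilon$, SMG-$M$ has divergent instances of level $(1+\varepsilon)^2\sqrt{M/\kappa}$.*

*In (ii) and (iii), $F$ is convex and the metric is constant. Divergence is meant as in Lemma 3, with any prescribed probability $P<1$.*

**Corollary 1** *For all $M\ge2$ and $\kappa>1$,*

$$C_M\le C_M^{\rm smg}\le\min\{20\,C_M,\ C_\infty\}.$$

*Moreover,*

$$C_M^{\rm smg}\sim C_M\sim\begin{cases}\sqrt{M/\kappa}&\text{as }M\to\infty\text{ with }M\le\sqrt\kappa,\\[2pt]2\kappa^{1/4}/(\sqrt\kappa-1)&\text{as }M/\sqrt\kappa\to\infty.\end{cases}$$

*Proof* Combine Theorems 1 and 3 with (9). For $\kappa\le116$, the factor 20 already follows from (i), since $C_\infty\le7/\Delta$ and $C_M\ge1/\Delta$. □

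### 6.1 Proof of (i): a trap for every memory size

Let $A=\operatorname{Diag}(1,\kappa,1)$, $F=\frac12\|\cdot\|_A^2$, $x_0=(0,0,1)$ and $w=(c,1,0)$. Consider the quadratic form

$$Q(g)=\|g\|^2-\frac{\langle g,w\rangle\langle g,Aw\rangle}{\|w\|_A^2}.$$

Suppose that $g\ne0$ and $Q(g)=0$. Then $d=\langle g,w\rangle w/\|w\|_A^2$ is nonzero, and $g-Ad$ is orthogonal to both $w$ and $g$. So if the stored steps span $\mathbb Rw$, such a gradient produces another step along $w$.

At $k=0$, take $g_0=w$ with probability $p_0>0$, and $g_0=(v_0-p_0w)/(1-p_0)$ otherwise. The variance is at most $C_\infty^2$ if $p_0$ is small enough. In the second case, use no further noise. In the first case, $d_0$ is a nonzero multiple of $w$, and we continue as follows.

Suppose that all previous steps are nonzero multiples of $w$. Then $v_k\in v_0+\mathbb RAw$, so $\|v_k\|\ge1$ and $Q(v_k)=1$. The unit vector $u=(1,1,0)/\sqrt2$ satisfies

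$$Q(u)=1-\frac{(c+1)^2}{4c}=-C_\infty^{-2}.$$

The polynomial $s\mapsto Q(v_k+su)$ therefore has roots $s_-<0<s_+$ with $s_-s_+=-C_\infty^2$. Take $e_k=su$, where $s$ follows the centered law on $\{s_-,s_+\}$. Its variance is $C_\infty^2\le C_\infty^2\|v_k\|^2$.

Now $Q(g_k)=0$, and the third coordinate of $g_k$ is 1. Hence $d_k$ is a nonzero multiple of $w$, and the induction continues. □

### 6.2 Proof of (ii): rare errors

Let $u,h,h'$ be an orthonormal basis with $Au=u$, $Ah=\kappa h$ and $Ah'=\kappa h'$. Put $\ell=49m/\sqrt\kappa$. Let the $g_k$ be independent, with

$$g_k=\begin{cases}h&\text{with probability }1-1/(7m),\\h-\ell u&\text{with probability }3/(49m),\\h+\ell(u\pm h'/2)&\text{with probability }2/(49m)\text{ each.}\end{cases}$$

The mean is $v=h+u/\sqrt\kappa$. The variance is at most $\mathbb E\|g_k-h\|^2=392m/\kappa$. With $V_k=W_k$, this is a frozen process of level $20\sqrt{m/\kappa}$.

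By (7), $g_k=h$ implies $d_k=h/\kappa$. Call iteration $k$ *clean* if the previous $m$ gradients all equal $h$. At a clean iteration with $g_k=h+y$ and $y\ne0$,

$$d_k=\frac h\kappa+\frac{\|y\|^2}{\|y\|_A^2}\,y.$$

At a clean iteration we thus have

$$\kappa\,\mathbb E_k\langle v,d_k\rangle=1-3+\frac{20}{\kappa+4}.$$

At any iteration, (6) gives

$$\kappa\langle v,d_k\rangle\le\kappa\|v\|_{A^{-1}}\|g_k\|_{A^{-1}}\le\sqrt{2\Big(1+(49m)^2\Big(1+\frac1{4\kappa}\Big)\Big)}\le70m.$$

Using this bound only when $g_k\ne h$, we get $\kappa\,\mathbb E_k\langle v,d_k\rangle\le11$.

By the ergodic theorem, clean iterations have frequency $(1-1/(7m))^m\ge6/7$. After multiplication by $\kappa$, the left side of (19) is thus at most

$$\frac67\Big(-2+\frac{20}{\kappa+4}\Big)+\frac{11}7=\frac{116-\kappa}{7(\kappa+4)}<0.$$

Lemma 3 concludes the proof. □

### 6.3 Proof of (iii): storing the extra direction in the memory

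The noise will keep two fixed vectors in the memory. The other $n=m-2$ memory slots will follow Lemma 4.

**Step 1: parameters.** Let $u,h,h'$ be as in Section 6.2. Add an orthogonal copy of $\mathbb R^{n+1}$ on which $A=I$. Suppose that $\kappa\ge4$ and $n\ge(1+\varepsilon)/\varepsilon^2$. Define

$$a=\frac1{\varepsilon\sqrt\kappa},\qquad b=\frac{\varepsilon(1+\varepsilon)}{\sqrt\kappa},\qquad\mu=b(a+b),\qquad\rho=\frac1{\varepsilon n},$$

$$S=(1+\varepsilon)n\mu,\qquad\sigma=\sqrt{(1-\rho)S},\qquad s=\frac S\sigma,\qquad z=\frac{b(1+n\rho)}{1-\rho}.$$

Then (20) holds. Since $\kappa\mu\le(1+\varepsilon)^2$ and $1/(1-\rho)\le1+\varepsilon$,

$$s^2=\frac S{1-\rho}\le(1+\varepsilon)^4\,\frac m\kappa.\tag{25}$$

Take $(\xi_i,y_i)$ from Lemma 4, and put $\tilde y_i=y_i-bu$. Then

$$\tilde y_i+\rho\sum_{j=1}^n\tilde y_{i-j}=(1-\rho)(s\xi_i-zu).\tag{26}$$

Finally, set

$$w_1=\frac{z+a}{1-2/\kappa},\qquad w_2=\sqrt{(a+b)w_1},\qquad w=w_1u+w_2h',\qquad v=h+w-zu.$$

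We have $\|v\|\ge1$. There is a constant $K$, depending only on $\varepsilon$, such that

$$\kappa^{-1/2}+\|w\|+z\le K/\sqrt\kappa.\tag{27}$$

**Step 2: ascent iterations.** Suppose that the stored steps have the same span as $h,w,\tilde y_{i-1},\dots,\tilde y_{i-n}$. Take $g_k=v+s\xi_i$. By (26), $W_k$ is obtained by adding $\tilde y_i$ to this span. We claim that

$$d_k=h/\kappa+2w/\kappa+\tilde y_i.\tag{28}$$

Indeed, the corresponding residual is

$$g_k-Ad_k=(a+b)u-w_2h'+s\xi_i-y_i.$$

It is orthogonal to $h$, and to $w$ by the choice of $w_2$. By (21), its product with $\tilde y_{i-j}$, for $0\le j\le n$, is

$$-b(a+b)+s\sigma\delta_{j0}-(S\delta_{j0}-\mu)=0.$$

This proves (28). Since $w_1-z\ge a$ and $\langle v,w\rangle\le\|w\|^2$, for $\kappa\ge4K^2/\varepsilon$ we get

$$\kappa\langle v,d_k\rangle=1+2\langle v,w\rangle-\kappa b(w_1-z)\le\frac{2K^2}\kappa-\varepsilon\le-\frac\varepsilon2.\tag{29}$$

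**Step 3: forcing iterations.** Let $\varphi=K^2/m$, and suppose that $\varphi\le1/2$. Let $g^*$ satisfy $\|g^*-h\|\le\kappa^{-1/2}$. To *force* $g^*$ means to take

$$g_k=\begin{cases}g^*&\text{with probability }1-\varphi\quad\text{(success)},\\v-\frac{1-\varphi}\varphi(g^*-v)&\text{with probability }\varphi\quad\text{(failure)},\end{cases}$$

using an independent coin. The mean is $v$. By (27), the variance is at most $m/\kappa$. Also, $\mathbb E_k\|g_k-v\|\le2K/\sqrt\kappa$ and $\|v\|_{A^{-1}}\le K/\sqrt\kappa$. Hence (6) gives, for any stored steps,

$$\kappa\,\mathbb E_k\langle v,d_k\rangle\le3K^2.\tag{30}$$

**Step 4: the schedule.** Fix $\tau>0$ so small that all the targets below are within $\kappa^{-1/2}$ of $h$. A *cycle* consists of the following two phases. It ends at the first failure, and a new cycle then begins with a fresh copy of $(\xi_i,y_i)$.

*Loading.* Force $h$ for $m$ iterations, after which the memory spans $\mathbb Rh$. Next force $h+\tau w$. The resulting step is $h/\kappa$ plus a nonzero multiple of $w$. Then force $h+\tau\tilde y_i$ for $i=-n,\dots,-1$. The vector $h$ is still stored during these iterations, so by (7) the steps are $h/\kappa+\tau\tilde y_i$. This phase takes $2m-1$ iterations.

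*Blocks.* Repeat the following block of $m$ iterations: force $h$, force $h+\tau Aw$, and perform the next $n$ ascent iterations.

The first step of a block is $h/\kappa$. At the second iteration, the memory contains this step and the step along $w$ (modulo $h$) made $m$ iterations earlier. By (7), the new step is $h/\kappa+\tau w$. At each ascent iteration, the memory consists of these two steps and of $n$ others. Modulo $\operatorname{span}(h,w)$, the latter are nonzero multiples of $\tilde y_{i-1},\dots,\tilde y_{i-n}$. The hypothesis of Step 2 therefore holds by induction.

By (25) and Step 3, this defines a frozen process with $V_k=W_k$ and with the required level.

**Step 5: frequencies.** Let $B$ be the expected number of complete blocks in a cycle. Since $1-\varphi\ge e^{-2\varphi}$,

$$B=\frac{(1-\varphi)^{2m+1}}{1-(1-\varphi)^2}\ge\frac{e^{-6K^2}}{2K^2}\,m.$$

On average, a cycle has $nB$ ascent iterations and at most $2m+1+2B$ forcing iterations. These counts are independent and identically distributed across cycles. By the renewal-reward theorem, the frequency of forcing iterations is a.s. at most

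$$\frac{2m+1+2B}{nB}.$$

This tends to zero as $m\to\infty$, uniformly in $\kappa$. For $m$ large enough in terms of $\varepsilon$, inequalities (29) and (30) imply (19). Lemma 3 concludes the proof. □

## 7 Conclusion

For nonincreasing stepsizes and a metric satisfying Assumption 2(ii), formula (8) gives the exact noise tolerance of SABRINA over all subspaces that contain the noisy gradient and the last $M-1$ steps. For large $\kappa$, the bound of order $1/\kappa$ in [1] can be raised to order $\sqrt{M/\kappa}$ as long as $M\le\sqrt\kappa$. No number of stored steps raises it beyond $2\kappa^{1/4}/(\sqrt\kappa-1)$, even for a quadratic function with its exact Hessian as metric.

Three questions remain open. We have not determined the behaviour at $C=C_M$. For SMG-$M$, outside the two regimes of Corollary 1, the tolerance is known only up to an absolute factor. Finally, we have not shown that Theorem 1 needs Assumption 2(ii) or monotone stepsizes.
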